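# Mimicking the oracle with an unknown Gaussian null: a short proof of the sparsity boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ independent tests with a Gaussian null distribution of unknown mean and variance, and at most $k$ arbitrary alternatives. Roquain and Verzelen proved that the oracle Benjamini–Hochberg procedure can be asymptotically mimicked when $k\ll n/\log n$, and cannot when $k\gg n/\log n$. We give a short, self-contained proof of both statements. For the lower bound, a pure Gaussian sample is read as a contaminated sample from a narrower Gaussian law. For the upper bound, moving a rejected observation outwards leaves the rejection set unchanged, which reduces the false discovery rate to one-dimensional Gaussian tails. The argument also settles the critical regime: the oracle can be mimicked exactly when $k\log(n)/n\to0$.

## 1. Introduction

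### 1.1. Background

The procedure of Benjamini and Hochberg (1995), BH for short, controls the false discovery rate (FDR) of independent tests when their null distribution is known. Efron (2004) argued that in large experiments this distribution should often be fitted to the data.

Roquain and Verzelen (2022), cited below as [RV], determined when this fitting is harmless. Their null is $\mathcal N(\theta,\sigma^2)$ with both parameters unknown, and at most $k_n$ of the $n$ observations follow other, arbitrary laws. They call a procedure AMO (asymptotically mimicking the oracle) if it matches, in FDR and in power, the BH procedure that knows $(\theta,\sigma)$. Their main result, Theorem 2.5 in the arXiv numbering used throughout, has two parts. No AMO procedure exists if $k_n\gg n/\log n$. If $k_n\ll n/\log n$, then BH is AMO after standardization by the median and the median absolute deviation (MAD).

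### 1.2. Aim

The original proof, the only one we know of, uses an implicitly defined least favorable distribution and more than a dozen lemmas. Our question is the following:

> *Can both sides of the boundary $n/\log n$ be obtained from a single Gaussian tail inequality?*

### 1.3. Our contribution

We prove the whole theorem from Chebyshev's inequality, Hoeffding's inequality and two lemmas of a few lines each.

For the lower bound, [RV] match two contaminated models. The variance of one of them solves an integral equation and has to be bounded. They then bound the FDR through posterior probabilities, and locate the oracle threshold by concentration. We take one of the two models to be *uncontaminated*. Its standard deviation is then explicit, and its FDR is just the probability of making a rejection. In the other model, only the largest observation needs to be examined.

For the upper bound, we freeze all observations but one null coordinate. On each side of the median, the number of rejections is constant over the values for which that coordinate is rejected. Integrating gives the FDR bound directly. This removes the auxiliary samples and estimators of [RV], the comparison of their BH thresholds, and the independence argument for signs and moduli.

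The conclusion is also stronger. Impossibility holds whenever $k_n\log(n)/n\not\to0$, whereas the bounds of [RV] need this ratio to exceed a large enough constant. Moreover, it uses FDR control only under the global null.

### 1.4. Related work

Several ingredients come from [RV]: random labels in the lower bound, the plan of converting estimation error into a relative error on tail probabilities, and the insensitivity of the median and the MAD to a rejected observation. Their upper bound builds on Carpentier et al. (2021). The corresponding insensitivity of BH is classical (Benjamini and Yekutieli, 2001; Ferreira and Zwinderman, 2006). We describe BH through the self-consistency condition of Blanchard and Roquain (2008).

Viewing a clean Gaussian law as a contamination of another one is a known device in the model of Huber (1964). Luo and Gao (2024, Section 4.3) use it to bound the length of adaptive confidence intervals from below. Their Section 6.5 shows that an unknown variance makes that obstruction more severe. Here the device is combined with the identity between FDR and rejection probability under the global null.

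Other recent work on empirical nulls restricts the alternatives. Kotekal and Gao (2024) find the optimal rates for estimating the null under Gaussian shifts. Kim, Kim and Park (2026) recover the performance of an oracle BH procedure under conditions on the signal.

### 1.5. Notation and presentation of the paper

**Notation.** We write $\phi$ and $\overline\Phi$ for the density and the upper tail function of $\mathcal N(0,1)$, and set $q=\overline\Phi^{-1}(1/4)\in(2/3,0.7)$. The $\lceil n/2\rceil$-th smallest of $n$ numbers $v_i$ is denoted by $\operatorname{med}(v_i)$. Both $a_n\ll b_n$ and $b_n\gg a_n$ mean $a_n/b_n\to0$. Throughout, $n\ge3$.

**Organization of the paper.** Section 2 gives the setting and the theorem. Section 3 derives it from two non-asymptotic bounds, and Section 4 discusses the scope of the argument. The two bounds are proved in Appendices A and B, using the tail inequality of Appendix C.

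## 2. Setting and presentation of the main result

The model, criteria and procedures are those of [RV].

### 2.1. Framework

We observe $Y=(Y_1,\dots,Y_n)$ with law $P=\otimes_{i=1}^nP_i$. The class $\mathcal P$ consists of the product laws for which more than $n/2$ of the $P_i$ equal one Gaussian law, denoted by $\mathcal N(\theta(P),\sigma^2(P))$. These indices form the set $\mathcal H_0(P)$ of true nulls. The others form the set $\mathcal H_1(P)$, of size $n_1(P)$.

### 2.2. Criteria

A procedure $R$ maps $Y$ measurably to a set $R(Y)\subset\{1,\dots,n\}$ of rejections. Its false and true discovery proportions are
$$
\mathrm{FDP}(P,R)=\frac{|R(Y)\cap\mathcal H_0(P)|}{|R(Y)|\vee1},\qquad
\mathrm{TDP}(P,R)=\frac{|R(Y)\cap\mathcal H_1(P)|}{n_1(P)\vee1},
$$
and $\mathrm{FDR}(P,R)=\mathbb E_{Y\sim P}[\mathrm{FDP}(P,R)]$.

### 2.3. Plug-in BH procedures

For $u\in\mathbb R$, $s>0$ and $\alpha\in(0,1)$, let $p_i=2\overline\Phi(|Y_i-u|/s)$ and
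$$
\mathrm{BH}_\alpha(u,s)=\{i:p_i\le T\},\qquad
T=\max\big\{t\in[0,1]:|\{i:p_i\le t\}|\ge nt/\alpha\big\}.
$$
The oracle is $\mathrm{BH}^*_\alpha=\mathrm{BH}_\alpha(\theta(P),\sigma(P))$.

Introduce the decreasing critical values $z_r=\overline\Phi^{-1}(\alpha r/(2n))$, $1\le r\le n$. A set $S$ is *self-consistent* if $p_i\le\alpha|S|/n$ for all $i\in S$, that is, if
$$
|Y_i-u|\ge s\,z_{|S|}\quad\text{for all }i\in S. \tag{1}
$$
The set $\mathrm{BH}_\alpha(u,s)$ is self-consistent, because $T\le\alpha|\mathrm{BH}_\alpha(u,s)|/n$. It contains every self-consistent set $S$, because $t=\alpha|S|/n$ is admissible in the definition of $T$.

The plug-in procedure of interest is
$$
\widetilde R_\alpha=\mathrm{BH}_\alpha(\widetilde\theta,\widetilde\sigma),\qquad
\widetilde\theta=\operatorname{med}(Y_i),\qquad
\widetilde\sigma=\operatorname{med}(|Y_i-\widetilde\theta|)/q. \tag{2}
$$
Almost surely $\widetilde\sigma>0$, since otherwise a null observation would be tied with another observation.

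### 2.4. AMO procedures

For $0\le k<n/2$, define
$$
\mathbf I(R,k)=\sup_P\mathrm{FDR}(P,R),\qquad
\mathbf{II}(R,k,\alpha)=\sup_P\mathbb P_{Y\sim P}\big(\mathrm{TDP}(P,R)<\mathrm{TDP}(P,\mathrm{BH}^*_\alpha)\big),
$$
where both suprema run over $P\in\mathcal P$ with $n_1(P)\le k$. Both risks are nondecreasing in $k$, and the second is nondecreasing in $\alpha$.

**Definition 2.1.** Let $k_n\in[1,n/2)$. A family of procedures $(R_\alpha)_{\alpha\in(0,1)}$, depending on $n$, is AMO if there is a positive sequence $\eta_n\to0$ such that
$$
\limsup_n\ \sup_{\alpha\in(1/n,1/2)}\{\mathbf I(R_\alpha,k_n)-\alpha\}\le0, \tag{3}
$$
$$
\lim_n\ \sup_{\alpha\in(1/n,1/2)}\mathbf{II}\big(R_\alpha,k_n,\alpha(1-\eta_n)\big)=0. \tag{4}
$$

### 2.5. Main result

**Theorem 2.2.** *Let $k_n\in[1,n/2)$.*

*(i) If $k_n\log(n)/n$ does not tend to $0$, and in particular if $k_n\gg n/\log n$, then no AMO procedure exists.*

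*(ii) If $k_n\ll n/\log n$, then the family $(\widetilde R_\alpha)_{\alpha\in(0,1)}$ defined in (2) is AMO.*

This is Theorem 2.5 of [RV], with a weaker assumption in part (i).

## 3. Non-asymptotic bounds

### 3.1. Lower bound

**Theorem 3.1.** *Let $1\le k<n/2$, $\beta\in(0,1/2)$ and $1\le\lambda\le n^{k/(4n)}$. Every procedure $R$ satisfies*
$$
\mathbf{II}(R,k,\beta)\ \ge\ \Big(1-\frac1\lambda\Big)\Big(1-e^{-\lambda\beta}-\mathbf I(R,0)\Big)-\frac2k. \tag{5}
$$

We first deduce Theorem 2.2 (i). By assumption, there is a fixed $\lambda>1$ such that $n^{k_n/(4n)}\ge\lambda$ along a subsequence. Along it, $k_n\to\infty$. The function $\beta\mapsto1-e^{-\lambda\beta}$ vanishes at $0$ with slope $\lambda>1$, so we can fix levels $0<\beta<\alpha<1/2$ with $\alpha<1-e^{-\lambda\beta}$.

Suppose that an AMO family exists. Then (3) gives $\limsup_n\mathbf I(R_\alpha,0)\le\alpha$. Since $\beta\le\alpha(1-\eta_n)$ eventually, (4) gives $\mathbf{II}(R_\alpha,k_n,\beta)\to0$. Passing to the limit in (5) along the subsequence yields
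$$
0\ge(1-1/\lambda)(1-e^{-\lambda\beta}-\alpha)>0,
$$
a contradiction.

Theorem 3.1 is proved in Appendix A. The idea is that $\mathcal N(0,(1-\pi)^{-2})$ is a mixture that gives weight $1-\pi$ to $\mathcal N(0,1)$. A sample from it is pure noise, so a procedure controlling the FDR must usually reject nothing. An oracle whose null is $\mathcal N(0,1)$ finds the extreme values of the same sample too large, and rejects more often.

### 3.2. Upper bound

**Theorem 3.2.** *Let $0\le k<n/2$ and $\alpha\in(0,1/2)$. Assume that*
$$
\eta=230\log(n/\alpha)\,\big(k/n+n^{-1/4}\big)\le1 .
$$
*Then*
$$
\mathbf I(\widetilde R_\alpha,k)\le\alpha e^{\eta}+e^{-\sqrt n}, \tag{6}
$$
$$
\mathbf{II}(\widetilde R_\alpha,k,\alpha e^{-\eta})\le e^{-\sqrt n}. \tag{7}
$$

To deduce Theorem 2.2 (ii), put $\eta_n=460\log(n)(k_n/n+n^{-1/4})$, which tends to $0$. For all $\alpha\in(1/n,1/2)$ we have $\eta\le\eta_n$, and hence $\alpha(1-\eta_n)\le\alpha e^{-\eta}$. Thus (6) gives (3), and (7) gives (4).

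Since $e^\eta\le1+2\eta$ for $\eta\in[0,1]$, Theorem 3.2 also contains the non-asymptotic upper bound of [RV, Theorem 3.2].

The proof is in Appendix B. The estimators move each critical value $z_r$ by a relative amount of order $k/n+n^{-1/4}$. The logarithm of its tail probability then moves by at most a constant times $z_r^2$ times that amount, and $z_r^2\le2\log(n/\alpha)$.

## 4. Discussion

Both sides of the boundary have the same cause. A proportion $k/n$ of contamination leaves a relative uncertainty of order $k/n$ on the scale. At the Bonferroni threshold, this changes the logarithm of the tail probability by an amount of order $k\log(n)/n$. When that quantity is a small constant, our contradiction arises at a small fixed level $\alpha$, which Definition 2.1 allows.

We have not revisited the results of [RV] that go beyond their main theorem. These include the refinements in their Theorem 3.1 (two different sparsities, and a count of the oracle's discoveries) and the boundaries for location models. The construction of Appendix A does need an unknown variance, since a nontrivial translate of $\phi$ dominates no positive multiple of $\phi$.

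## References

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. Roy. Statist. Soc. Ser. B* 57, 289–300.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29, 1165–1188.

Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. *Electron. J. Stat.* 2, 963–992.

Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Ann. Statist.* 49, 272–294.

Efron, B. (2004). Large-scale simultaneous hypothesis testing: the choice of a null hypothesis. *J. Amer. Statist. Assoc.* 99, 96–104.

Ferreira, J. A. and Zwinderman, A. H. (2006). On the Benjamini–Hochberg method. *Ann. Statist.* 34, 1827–1849.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

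Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 73–101.

Kim, K., Kim, J. and Park, J. (2026). Empirical null estimation via adaptive shifting and tail reconstruction for large-scale multiple testing. arXiv:2611.30122.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Luo, Y. and Gao, C. (2024). Adaptive robust confidence intervals. arXiv:2410.22647.

[RV] Roquain, E. and Verzelen, N. (2022). False discovery rate control with unknown null distribution: is it possible to mimic the oracle? *Ann. Statist.* 50, 1095–1123. arXiv:1912.03109.

## Appendix A. Proof of Theorem 3.1

### Step 1: labeling a pure Gaussian sample

Let $\pi=k/(2n)$ and $\tau=1/(1-\pi)$, and let $\phi_\tau$ be the density of $\mathcal N(0,\tau^2)$. Then
$$
w(y):=\frac{(1-\pi)\phi(y)}{\phi_\tau(y)}=e^{-(1-\tau^{-2})y^2/2}\le1 .
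$$
Draw i.i.d. pairs $(Y_i,Z_i)$ with $Y_i\sim\mathcal N(0,\tau^2)$, $Z_i\in\{0,1\}$ and $\mathbb P(Z_i=0\mid Y_i)=w(Y_i)$.

Each $Z_i$ is Bernoulli with parameter $\pi$. Given $Z_i=0$, the variable $Y_i$ has density $\phi$. Given $Z_i=1$, it has density $(1-w)\phi_\tau/\pi$, which is continuous and vanishes at $0$, so its law is not $\mathcal N(0,1)$.

On the event $G=\{\sum_iZ_i\le k\}$, the conditional law $Q_Z$ of $Y$ given $Z$ therefore belongs to $\mathcal P$. Its null is $\mathcal N(0,1)$, and $\mathcal H_1(Q_Z)=\{i:Z_i=1\}$. The sum $\sum_iZ_i$ has mean $k/2$ and variance at most $k/2$, so Chebyshev's inequality gives $\mathbb P(G^c)\le2/k$.

### Step 2: $R$ rejects nothing although the maximum is large

Let $z=\overline\Phi^{-1}(\beta/(2n))$. Lemma C.1 gives $z^2\ge\log(2n)-1/2\ge\log n$. As $1-\tau^{-2}\ge\pi$, it follows that
$$
w(z)\le n^{-\pi/2}\le1/\lambda.
$$
The same lemma, with $a=z/\tau$ and $b=z$, gives
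$$
\mathbb P(|Y_i|\ge z)=2\overline\Phi(z/\tau)\ge2\overline\Phi(z)/w(z)\ge\lambda\beta/n .
$$
Hence $\mathbb P(\max_i|Y_i|<z)\le e^{-\lambda\beta}$.

The unconditional law of $Y$ is $\mathcal N(0,\tau^2)^{\otimes n}$, under which every null is true. The FDR of $R$ under this law is $\mathbb P(R(Y)\ne\emptyset)$, which is thus at most $\mathbf I(R,0)$. So the event $A=\{R(Y)=\emptyset,\ \max_i|Y_i|\ge z\}$ satisfies
$$
\mathbb P(A)\ge1-e^{-\lambda\beta}-\mathbf I(R,0). \tag{8}
$$

### Step 3: the oracle makes a true discovery

Let $j=j(Y)$ be the first index maximizing $|Y_i|$. On $A$,
$$
\mathbb P(Z_j=1\mid Y)=1-w(Y_j)\ge1-w(z)\ge1-1/\lambda .
$$
Thus $B=A\cap\{Z_j=1\}\cap G$ has probability at least $(1-1/\lambda)\mathbb P(A)-2/k$.

On $B$, the index $j$ is a false null for $Q_Z$. The oracle $\mathrm{BH}_\beta(0,1)$ rejects it, since $|Y_j|\ge z$ makes $\{j\}$ self-consistent at level $\beta$. The procedure $R$ rejects nothing. Consequently $\mathbb P(B\mid Z)\le\mathbf{II}(R,k,\beta)$. Taking expectations and using (8) proves (5). ∎

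## Appendix B. Proof of Theorem 3.2

Fix $P\in\mathcal P$ with $n_1(P)\le k$, and write $\widetilde R=\widetilde R_\alpha$. Replacing each $Y_i$ by $(Y_i-\theta(P))/\sigma(P)$ changes neither $\widetilde R$ nor the oracle, so we assume that the null is $\mathcal N(0,1)$. Put $\delta=k/n+n^{-1/4}$. The assumption $\eta\le1$ gives $\delta\le1/230$.

### B.1. Accuracy of the estimated thresholds

We first show that
$$
\Omega=\big\{|\widetilde\theta|\le5\delta,\ |\widetilde\sigma-1|\le15\delta\big\}
\quad\text{satisfies}\quad\mathbb P(\Omega^c)\le e^{-\sqrt n}. \tag{9}
$$
Since $\phi\ge1/5$ on $[-1,1]$, each of the four sets
$$
\{y\le5\delta\},\qquad\{y\ge-5\delta\},\qquad\{|y|\le q+5\delta\},\qquad\{|y|\ge q-5\delta\}
$$
has standard Gaussian measure at least $1/2+\delta$. The number $N$ of observations in any one of them therefore has mean at least $n(1/2+\delta)-k=n/2+n^{3/4}$.

For a sum $N$ of $n$ independent indicators and $x>0$, the inequality of Hoeffding (1963) states that $\mathbb P(N\le\mathbb EN-x)\le e^{-2x^2/n}$. So, outside an event of probability at most $4e^{-2\sqrt n}\le e^{-\sqrt n}$, each of the four sets contains more than half of the observations. In that case,
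$$
|\widetilde\theta|\le5\delta\qquad\text{and}\qquad|\operatorname{med}(|Y_i|)-q|\le5\delta.
$$
Replacing $|Y_i|$ by $|Y_i-\widetilde\theta|$ moves each entry, and hence the median, by at most $5\delta$. Thus $|\widetilde\sigma-1|\le10\delta/q\le15\delta$, which proves (9).

Now let $\varepsilon=23\delta\le1/10$ and $z_r^\pm=(1\pm\varepsilon)z_r$. Since $\alpha<1/2$, we have $z_r>q>2/3$, and so $15\delta z_r+5\delta\le\varepsilon z_r$. Therefore, on $\Omega$,
$$
z_r^-\le\widetilde\sigma z_r-|\widetilde\theta|
\qquad\text{and}\qquad
\widetilde\sigma z_r+|\widetilde\theta|\le z_r^+,\qquad1\le r\le n. \tag{10}
$$
By Lemma C.1,
$$
\log\frac{\overline\Phi(z_r^-)}{\overline\Phi(z_r^+)}\le2\varepsilon z_r^2+2\varepsilon z_r\le5\varepsilon z_r^2\le10\,\varepsilon\log(n/\alpha)=\eta .
$$
The value $\overline\Phi(z_r)=\alpha r/(2n)$ lies between these two tail probabilities, so
$$
\overline\Phi(z_r^-)\le e^{\eta}\,\frac{\alpha r}{2n}
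\qquad\text{and}\qquad
\overline\Phi(z_r^+)\ge e^{-\eta}\,\frac{\alpha r}{2n}. \tag{11}
$$

### B.2. Proof of (6)

**Lemma B.1.** *Let $Y\in\mathbb R^n$ satisfy $\widetilde\sigma>0$, and let $i\in\widetilde R(Y)$. If $Y'$ is obtained by moving $Y_i$ further away from $\widetilde\theta$ on the same side, then $\widetilde R(Y')=\widetilde R(Y)$.*

*Proof.* Write $S=\widetilde R(Y)$ and $S'=\widetilde R(Y')$. By (1),
$$
|Y_i-\widetilde\theta|\ge\widetilde\sigma z_{|S|}>\widetilde\sigma q=\operatorname{med}(|Y_j-\widetilde\theta|).
$$
A median is unchanged when an entry lying strictly on one side of it moves further to that side. Applied to the $Y_j$ and then to the $|Y_j-\widetilde\theta|$, this shows that $Y$ and $Y'$ have the same $\widetilde\theta$ and $\widetilde\sigma$.

Hence $S$ is self-consistent for $Y'$, and $S\subset S'$. This in turn gives $|Y_i-\widetilde\theta|\ge\widetilde\sigma z_{|S|}\ge\widetilde\sigma z_{|S'|}$. As no other coordinate has moved, $S'$ is self-consistent for $Y$, and $S'\subset S$. ∎

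For $i\in\mathcal H_0(P)$ and a sign $\xi\in\{-1,1\}$, consider the event
$$
E_{i,\xi}=\Omega\cap\big\{i\in\widetilde R,\ \xi(Y_i-\widetilde\theta)>0\big\}.
$$
Freeze $(Y_j)_{j\ne i}$, and let $J$ be the set of values of $\xi Y_i$ for which $E_{i,\xi}$ occurs. If $y<y'$ both lie in $J$, then passing from $y$ to $y'$ is a move covered by Lemma B.1. So, if $J$ is nonempty, $|\widetilde R|$ takes a single value $r\ge1$ on $J$. By (1) and (10), every $y\in J$ satisfies
$$
y\ge\widetilde\sigma z_r+\xi\widetilde\theta\ge z_r^- .
$$
The variable $\xi Y_i$ is standard Gaussian and independent of the frozen coordinates. By (11),
$$
\mathbb E\bigg[\frac{\mathbf 1_{E_{i,\xi}}}{|\widetilde R|\vee1}\ \bigg|\ (Y_j)_{j\ne i}\bigg]
\le\frac{\overline\Phi(z_r^-)}{r}\le\frac{\alpha e^\eta}{2n}.
$$
If $J$ is empty, the conditional expectation is zero. Finally,
$$
\mathrm{FDP}(P,\widetilde R)\le\mathbf 1_{\Omega^c}+\sum_{i\in\mathcal H_0(P)}\ \sum_{\xi=\pm1}\frac{\mathbf 1_{E_{i,\xi}}}{|\widetilde R|\vee1}.
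$$
The double sum has at most $2n$ terms. Taking expectations and using (9) proves (6). ∎

### B.3. Proof of (7)

By (9), it suffices to show that $S=\mathrm{BH}^*_{\alpha e^{-\eta}}$ is contained in $\widetilde R$ on $\Omega$. We may assume that $r=|S|\ge1$. For $i\in S$, the self-consistency of the oracle and (11) give
$$
\overline\Phi(|Y_i|)\le e^{-\eta}\,\frac{\alpha r}{2n}\le\overline\Phi(z_r^+).
$$
By (10), it follows that $|Y_i-\widetilde\theta|\ge z_r^+-|\widetilde\theta|\ge\widetilde\sigma z_r$. Thus $S$ is self-consistent at level $\alpha$ for the scaling $(\widetilde\theta,\widetilde\sigma)$, and $S\subset\widetilde R$. ∎

## Appendix C. Auxiliary result

The following is an integrated form of classical bounds on Mills' ratio.

**Lemma C.1.** *For $0\le a\le b$,*
$$
\frac{b^2-a^2}{2}\le\log\frac{\overline\Phi(a)}{\overline\Phi(b)}\le\frac{b^2-a^2}{2}+(b-a).
$$
*In particular, if $z\ge0$ and $t=2\overline\Phi(z)$, then $\log(1/t)-1/2\le z^2\le2\log(1/t)$.*

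*Proof.* For $x\ge0$,
$$
\phi(x)=\int_x^\infty y\,\phi(y)\,dy\ge x\,\overline\Phi(x),
\qquad
\frac{\phi(x)}{1+x}=\int_x^\infty\frac{1+y+y^2}{(1+y)^2}\,\phi(y)\,dy\le\overline\Phi(x).
$$
So the derivative $\phi(x)/\overline\Phi(x)$ of $-\log\overline\Phi(x)$ lies between $x$ and $x+1$. Integrating over $[a,b]$ gives the first claim. For the second, take $a=0$ and $b=z$, and use $z\le(z^2+1)/2$. ∎
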